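# Discounted Valuations and Efficient Coordination: Patient Q-Learning in Games of Common Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiyama (2007) showed that players who keep one valuation per action select the risk dominant outcome of a 2×2 coordination game. We study valuations that include a discounted continuation value, that is, ordinary ε-greedy Q-learning with constant step sizes. Consider any finite irreducible stochastic game of common interest with bounded, possibly random, payoffs. We prove that if trembles are rare and the horizon 1/(1−γ) exceeds a suitable power of 1/ε, then long-run play is efficient with frequency arbitrarily close to one, from any initial valuations. The step sizes may be any numbers in (0,1) if the game has one state or if the state changes every period. Otherwise they must be small and comparable. For repeated games with sufficiently wide payoff noise, a horizon of order log(1/ε) is enough, and this order cannot be lowered in general.

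*JEL classification:* C72, C73, D83

*Keywords:* Valuation of actions, Aspiration, Q-learning, Equilibrium selection, Stochastic team

## 1 Introduction

A player who knows neither the game nor the choices of others can still keep a score for each of her actions and use the one that scores best. A group of such players may settle on a safe outcome that all of them consider inferior. Which feature of a learning rule decides whether this happens?

Fujiyama (2007) proposed an answer. His players move the valuation of the chosen action one grid point toward the realized payoff. With rare trembles they select the risk dominant outcome, as in Kandori, Mailath and Rob (1993) and Young (1993). Satisficing players, in contrast, tend to select the efficient outcome (Pazgal 1997, Karandikar et al. 1998, Kim 1999, Chasparis, Arapostathis and Shamma 2013). Fujiyama attributed the difference to the number of reference points. A single aspiration level can stay high, while valuations that are compared only with each other cannot. He asked what happens when the size of a revision depends on the size of the error.

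This paper studies the most widely used rule of that kind, Q-learning (Watkins and Dayan 1992), run independently by each player (Tan 1993). The players keep valuations and nothing else. Yet in a repeated game with discount factor γ, the highest valuation $v$ responds to a payoff $r$ according to
$$v\leftarrow v+\alpha\,[\,r-(1-\gamma)v\,].$$
When γ is close to one, $(1-\gamma)v$ is a slowly moving aspiration level, and $v$ accumulates payoffs in excess of it. This is the form of the case-based rule of Gilboa and Schmeidler (1996) used by Pazgal and Kim. The link between $(1-\gamma)v$ and average payoffs is classical (Blackwell 1962), and Banchio and Mantegazza (2022) remark on a resemblance between Q-learning and aspiration learning.

We show that this implicit aspiration level is enough to select efficiency. The result holds in all finite irreducible stochastic games of common interest, for rare trembles and sufficiently patient players. Step sizes need a restriction only if there are several states and a state can follow itself. Unlike the results of Pazgal and Kim, ours needs no high initial aspiration. For repeated games with wide payoff noise we also find the order of patience required. Table 1 compares the rules.

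| Rule | What a player keeps | Outcome favored |
|---|---|---|
| Karandikar et al. | an aspiration level | efficient |
| Pazgal; Kim | valuations and an initially high aspiration level | efficient |
| Fujiyama | valuations of current payoffs | risk dominant |
| This paper | valuations of discounted payoffs, γ near one | efficient |

Table 1: Reference points and long-run outcomes

The result also bears on multi-agent reinforcement learning. Independent Q-learners are known to settle on inferior equilibria of cooperative games (Claus and Boutilier 1998, Wei and Luke 2016), and existing guarantees of optimality change the algorithm. Lauer and Riedmiller (2000) ignore bad news, which works in deterministic games. Jiang and Lu (2023) replace the update operator. Donmez, Unlu and Sayin (2023) and Zhang et al. (2024) embed selection rules such as log-linear learning in stochastic games.

The closest result is that of Yongacoglu, Arslan and Yüksel (2022). They obtain optimality in stochastic games of common interest with the same information as here, using synchronized evaluation phases and explicit aspiration levels. To our knowledge, ours is the first long-run optimality theorem for the unmodified algorithm from arbitrary initial valuations.

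Earlier selection results for ε-greedy Q-learning hold the discount factor fixed. Dolgopolov (2024) and Xu and Zhao (2026) obtain Nash play in the prisoner's dilemma and in Bertrand-style games, and Xu and Zhao observe that high discount factors slow convergence drastically. Geng et al. (2026) find risk dominance in a diffusion approximation of self-play in the stag hunt.

Section 2 defines the game and the rule, and Section 3 states the results. Section 4 explains the argument, and Section 5 discusses its limits. Complete proofs are in the Appendix.

## 2 The Model

There are $n$ players and a finite set $S$ of states. Player $i$ has an action set $A_i$ with $2\le|A_i|\le m$. If the profile $a$ is played in state $s$, a payoff vector $r\in[0,1]^n$ and the next state are drawn from a distribution that depends only on $(s,a)$. Write $u_i(s,a)$ for mean payoffs and $P(s'|s,a)$ for transition probabilities. The game is *repeated* if $|S|=1$. It is *loop-free* if $P(s|s,a)=0$ for all $s$ and $a$.

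A *policy* $x$ assigns a profile $x(s)$ to each state. Two assumptions are maintained throughout.

**Irreducibility.** Every policy induces an irreducible Markov chain on $S$.

Each policy $x$ then gives player $i$ a long-run average payoff $g_i(x)$.

**Common interest.** There is a vector $(g_1,\dots,g_n)$, attained by some policy, such that each policy $x$ satisfies either $g_i(x)=g_i$ for all $i$ or $g_i(x)<g_i$ for all $i$.

This is the notion of Aumann and Sorin (1989). It covers all games with identical mean payoffs and the coordination games analyzed by Fujiyama. Policies that attain $(g_i)$ are *efficient*, and there may be several. A pair $(s,a)$ is efficient if $a=x(s)$ for some efficient policy $x$. Period $t$ is *inefficient* if $(s_t,a_t)$ is not efficient. Let
$$\varphi=\limsup_{t\to\infty}\frac1t\,\#\{\text{inefficient periods before }t\}.$$

Player $i$ observes the state, her own action and her own payoff. She has a step size $\alpha_i\in(0,1)$. All players use a discount factor $\gamma\in[0,1)$, and we call $H=1/(1-\gamma)$ the *horizon*. Player $i$ keeps valuations $v^i(s,a_i)\in[0,H]$, with arbitrary initial values. Put $V^i(s)=\max_{a_i}v^i(s,a_i)$.

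In each period, each player independently *trembles* with probability $\varepsilon\in(0,1/2]$ and picks an action uniformly at random. Otherwise she picks a *greedy* action, one of highest valuation in the current state. Ties may be broken in any way. After using $a_i$ in state $s$, receiving $r_i$ and seeing the next state $s'$, she sets
$$v^i(s,a_i)\leftarrow(1-\alpha_i)\,v^i(s,a_i)+\alpha_i\,[\,r_i+\gamma V^i(s')\,].\tag{1}$$
Her other valuations do not change.

For a repeated game, let $\underline u_i=\min_a u_i(a)$. The game has *wide noise* if, at every profile and for every set $I$ of players, there is positive probability that $r_i\ge g_i$ for all $i\in I$ and $r_i<\underline u_i$ for all $i\notin I$. Independent zero-one payoffs with means in $(0,1)$ are an example.

## 3 Results

We consider two conditions on patience, each involving a constant $K$:

- **(P)** $H\ge\varepsilon^{-K}$.
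- **(L)** The game is repeated, has wide noise, and $H\ge K\log(1/\varepsilon)$.

Fix the game, $\delta>0$ and $\Lambda\ge1$. The Appendix defines a number $\alpha^*>0$ that depends only on these data. It equals 1 if the game is repeated or loop-free. Fix step sizes with
$$\max_i\alpha_i<\alpha^*,\qquad \max_i\alpha_i\le\Lambda\min_i\alpha_i.\tag{2}$$
The next two propositions hold under either (P) or (L), for a suitable $K$ and all sufficiently small ε.

**Proposition 1.** *There are a set $\mathcal C$ of valuation profiles, an integer $T$ and a number $p>0$ with the following property. Whenever the valuations are in $\mathcal C$, with probability at least $1-p^2$ at most $\delta T$ of the next $T$ periods are inefficient and the valuations are in $\mathcal C$ at the end of them. Moreover $p\to0$ as $\varepsilon\to0$, uniformly in the permitted $H$.*

**Proposition 2.** *For the same $\mathcal C$, $T$ and $p$, and after any history, the valuations are in $\mathcal C$ after $2T$ further periods with probability at least $p$.*

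These give the main result.

**Theorem 1.** *Fix an irreducible stochastic game of common interest, $\delta>0$ and $\Lambda\ge1$. There is $\alpha^*>0$, equal to 1 if the game is repeated or loop-free, with the following property. For all step sizes satisfying (2) there are $K$ and $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $H\ge\varepsilon^{-K}$, then $\varphi\le\delta$ almost surely from every initial condition.*

In particular, in every repeated game of common interest and for all step sizes in $(0,1)$, inefficiency disappears when $\gamma\to1$ and then $\varepsilon\to0$. In Fujiyama's games the efficient outcome is selected however strongly it is risk dominated.

With wide noise, much less patience is needed.

**Theorem 2.** *Fix a repeated game of common interest and any step sizes in $(0,1)$.*

*(1) Suppose the noise is wide. For each $\delta>0$ there are $K$ and $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $H\ge K\log(1/\varepsilon)$, then $\varphi\le\delta$ almost surely from every initial condition.*

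*(2) Suppose the mean payoffs lie in $(1/4,1)$, and let $a^\circ$ be any profile. There are payoff distributions with these means and wide noise, and a constant $K'>0$, with the following property. If ε is small and $H\le K'\log(1/\varepsilon)$, then almost surely the upper long-run frequency of profiles other than $a^\circ$ is at most $\sqrt\varepsilon$.*

For example, rescale one of Fujiyama's games and let $a^\circ$ be the risk dominant profile. With the noise of part (2), long-run play changes from that profile to the efficient one at a horizon of order $\log(1/\varepsilon)$.

## 4 Informal Sketches of Proofs

Call a player's largest valuation divided by $H$ her *aspiration*. Call the amount by which $g_i$ exceeds it her *shortfall*.

Suppose all shortfalls are positive and an efficient policy is greedy. Its valuations then grow linearly, while the other valuations stay put. A tremble removes only a fixed fraction of the resulting lead, and the lead grows back. The policy therefore survives longer than any power of $1/\varepsilon$, provided the shortfalls last. This makes it relatively cheap to raise all aspirations to the efficient payoffs, which is Proposition 2.

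Now suppose all shortfalls are small. Inefficient play then disappoints everyone, so the valuations in use fall until those of an efficient policy are within reach. If all shortfalls are positive, the players get many chances to lock onto that policy. If some shortfall is near zero, inefficient play pushes it up. A Lyapunov function built from the largest and smallest shortfalls combines these two cases. Since aspirations move slowly, the chance of escape is exponentially small in $H$. This is Proposition 1.

Theorem 1 and Theorem 2(1) follow by comparing the rates of entry and exit, in the spirit of Ellison (2000). With wide noise, lucky payoffs can do most of the work otherwise done by trembles.

Theorem 2(2) uses the hot stove effect (Sarin and Vahid 1999, Denrell and March 2001). A run of bad luck of length $O(H)$ discredits an action until the next tremble. Such runs are much more frequent than trembles if $H$ is a small multiple of $\log(1/\varepsilon)$.

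## 5 Concluding Remarks

Players who keep only one valuation per action can select the efficient outcome. A discounted continuation value supplies the slowly moving reference point that satisficing models introduce separately. The discount factor therefore matters even in a repeated game with one state, where it has no effect on the best reply to fixed behavior.

The results concern the long run. The constants are not optimized, and the time needed to reach efficiency may be very large. We have not determined the least sufficient horizon without wide noise. Nor do we know whether small step sizes are necessary when a state can follow itself. Finally, the proof uses common interest to make inefficient play disappoint all players at once, so it says nothing about games with conflicting interests.

## Appendix

### A.1 Notation and elementary facts

Put $\bar\alpha=\max_i\alpha_i$. Put $\beta=0$ if the game is repeated or loop-free, and $\beta=\bar\alpha$ otherwise. We use a small constant $\sigma>0$, chosen in A.5, and assume $\beta\le\sigma/2$.

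The constants $c,C$ and those in $O(\cdot)$ depend only on the game and Λ. Constants with a tilde may also depend on the step sizes and other fixed parameters, but never on ε or $H$. All probability bounds hold conditionally on the history up to an arbitrary stopping time. We drop the index $i$ when discussing one player, and write $z^\pm=\max(\pm z,0)$.

**Losses.** Fix an efficient policy $x^\circ$, and let $h_i$ solve its Poisson equation. This means that
$$\ell_i(s,a)=g_i+h_i(s)-u_i(s,a)-\sum_{s'}P(s'|s,a)h_i(s')$$
vanishes at $a=x^\circ(s)$. If a policy $x$ has stationary distribution $\pi_x$, then
$$g_i-g_i(x)=\sum_s\pi_x(s)\,\ell_i(s,x(s)).$$
Apply this to policies that differ from $x^\circ$ in one state. It shows that $\ell_i(s,a)$ is either zero for all $i$ or positive for all $i$. Consequently it is zero exactly at efficient pairs, and any policy made up of efficient pairs is efficient. We may assume that some pair is inefficient. The variables
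$$\xi^i_t=r_{i,t}+h_i(s_{t+1})-h_i(s_t)-g_i+\ell_i(s_t,a_t)$$
are bounded martingale differences, however actions are chosen.

**Statistics of the valuations.** Define
$$M^i=\max_sV^i(s),\qquad \underline V^i=\min_sV^i(s),\qquad \rho_i=M^i/H,\qquad y_i=g_i-\rho_i.$$
Put $\mu=\min_iy_i$ and $\nu=\max_iy_i$. The *spread* of the valuations, and the *deficit* and *lead* of a policy $x$, are
$$Z=\max_i\,(M^i-\underline V^i),\qquad D(x)=\max_i\Big(M^i-\min_sv^i(s,x_i(s))\Big),$$
$$\Gamma(x)=\min_i\Gamma^i(x),\qquad \Gamma^i(x)=M^i-\max_{s,\;a_i\ne x_i(s)}v^i(s,a_i).$$
Let $D$ be the minimum of $D(x)$ over efficient policies. Note that $Z\le D(x)$. If $\Gamma(x)>Z$, then $x$ is *strictly greedy*: it prescribes the only greedy action of each player in each state.

The bracket in (1) equals $V(s')+r-V(s')/H$, which is within 1 of $V(s')$. This gives the following bounds.

**Claim 1.** *In one period, $M^i$ rises by at most 1, while $\underline V^i$ and $\min_sv^i(s,x_i(s))$ fall by at most 1. Hence $Z$, $D(x)$ and $D$ rise by at most 2, and $y_i$ falls by at most $1/H$.*

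**Claim 2.** *There is $p_0>0$ with the following property. Starting with any state $s^1$, the states can be listed as $s^1,\dots,s^{|S|}$ so that $P(\{s^1,\dots,s^{j-1}\}\,|\,s^j,a)\ge p_0$ for all $j\ge2$ and all $a$.*

*Proof.* Suppose a partial list cannot be extended. Then each unlisted state has a profile that keeps play among the unlisted states. This contradicts irreducibility. □

In particular, any given state is reached within $|S|-1$ periods with probability at least $p_0^{|S|-1}$, whatever the players do.

### A.2 Typical blocks

We sometimes consider *forced play* of a policy $x$. Here the players follow $x$ and update by (1).

**Lemma 1.** *Let $n_0=n|S|^2$. There are $p_1>0$ and $\theta<1$, independent of ε and $H$, such that $Z_{t+n_0}\le\theta Z_t+2n_0$ with probability at least $p_1$. Under forced play of $x$, the same holds for $D(x)$.*

*Proof.* Consider one player over $|S|^2$ periods. For the first assertion, require that nobody trembles and put $w=V$. For the second, put $w(s)=v(s,x_i(s))$. Let $d=M_t-\min w_t$.

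At time $t+k$, subtract $\min w_t-k$ from $w$ and $V$, and call the results $\hat w$ and $\hat V$. Then $0\le\hat w\le\hat V$. A transition from $s$ to $s'$ gives
$$\hat w_{\rm new}(s)\ge(1-\alpha)\hat w(s)+\alpha\hat V(s'),\qquad \hat V_{\rm new}(s)\ge(1-\alpha)\hat V(s),$$
and no other coordinate falls.

Choose $s^1$ with $V_t(s^1)=M_t$, so that initially $\hat V(s^1)=d$. Take the list of Claim 2. With probability bounded below, the following happens within $|S|^2$ periods. For $j=2,\dots,|S|$ in turn, play reaches $s^j$ and moves from it to an earlier state of the list. Finally one period is played at $s^1$.

At the end of the $|S|^2$ periods, every coordinate of $\hat w$ is then at least $\alpha^{|S|}(1-\alpha)^{|S|^2}d$. Thus $M-\min w\le\theta d+2|S|^2$ for some $\theta<1$. Treat the players one after another, using Claim 1 for the others. □

A *block* is a run of $L$ consecutive periods, from time $t$ to time $t+L$. It is *typical* if:

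- **(T1)** $Z_{t+k}\le(Z_t-k)^++L^{2/3}$ for $0\le k\le L$.
- **(T2)** For each $i$, the sum of $\xi^i$ over any subinterval is at most $L^{2/3}$ in absolute value.
- **(T3)** Every state is visited at least $c_0L$ times, where $c_0=p_0^{|S|}/(2|S|)$.

**Lemma 2.** *For large $L$, uniformly in ε and $H$, a block is typical with probability at least $1-\exp(-L^{1/4})$. The same holds under forced play of $x$, with $D(x)$ in place of $Z$.*

*Proof.* (T2) and (T3) follow from Claim 2, Azuma's inequality and a union bound.

For (T1), divide the block into rounds of $n_0$ periods. Choose $G$ with $p_1(1-\theta)G\ge3n_0$, and let $Y=(Z-G)^+$. Over one round,
$$Y_{\rm new}\le\big(Y+2n_0-(1-\theta)G\,\mathbf 1_E\big)^+,$$
where $E$ is the event of Lemma 1. The term added to $Y$ is bounded and has conditional mean at most $-n_0$.

By Azuma's inequality, outside an event of probability $L^2\exp(-\tilde cL^{1/3})$, every sum of $j$ consecutive such terms is at most $-n_0j+L^{2/3}/2$. Iterating the recursion gives $Y_j\le(Y_0-n_0j)^++L^{2/3}/2$ after $j$ rounds. This implies (T1) once $G+3n_0\le L^{2/3}/2$. □

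### A.3 The movement of aspirations

For one player and each state, list her valuations there and delete one copy of the largest. Let $R$ be the sum, over all states, of the numbers that remain.

When she plays greedily, the list at the current state either stays the same, or its largest member is replaced by a smaller number, namely the updated valuation. So $R$ does not increase.

Put $\chi=1$ if $|S|=1$ and $\chi=|S|-\alpha$ otherwise. Then $1\le\chi\le|S|$.

**Lemma 3.** *Consider a typical block with $L^2\le H$ that starts with $Z\le L^{2/3}$. Let $y$ be a player's shortfall at its start. On any subinterval $[t,t']$ without trembles,*
$$\chi(M_{t'}-M_t)+(R_{t'}-R_t)=\alpha\sum_{k=t}^{t'-1}\big(y-\ell(s_k,a_k)+\beta_k\big)+O(L^{2/3}),\tag{3}$$
*where $|\beta_k|\le\beta$.*

*Proof.* By (T1), $Z\le2L^{2/3}$ throughout. Let $\Phi_k$ be the sum of all the player's valuations. Put $\Psi_k=\Phi_k$ if $|S|=1$, and $\Psi_k=\Phi_k-\alpha V_k(s_k)$ otherwise. Then $\Psi=\chi M+R+O(L^{2/3})$.

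If $|S|=1$ or $s_{k+1}\ne s_k$, rule (1) gives exactly
$$\Psi_{k+1}-\Psi_k=\alpha\,[\,r_k-V_k(s_{k+1})/H\,].$$
In the remaining case there is an extra term $-\alpha[V_{k+1}(s_k)-V_k(s_k)]$, of absolute value at most $\alpha^2\le\alpha\beta$.

By Claim 1, $V_k(s_{k+1})/H=g-y+O(L/H)$. By (T2), $\sum r_k=\sum(g-\ell(s_k,a_k))+O(L^{2/3})$. Summing gives (3). □

A block is *regular* if it is typical, has no trembles, and starts with $Z\le L^{2/3}$. Let $f$ be its share of inefficient periods. A block is *good* if it is regular and either $\mu<2\sigma$ at its start or $f=0$. All other blocks are *bad*. Primes denote values at the end of a block, and $\omega=\bar\alpha L/H$.

**Lemma 4.** *There are positive constants $b,c_1,c_2,C_1$ and $\kappa\ge2$, depending only on the game and Λ, with the following properties. Let $\sigma\le b$, let $L$ be large given σ and the step sizes, and let $H$ be large given $L$.*

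*(a) In a regular block that starts with $\nu\le b$,*
$$D'\le\max(D-c_2\bar\alpha L,\;4L).$$

*(b) In a good block, the function $U=\nu+\kappa(3\sigma-\mu)^+$ satisfies*
$$U'\le U-c_1\omega(U+f)+C_1\omega\sigma.$$

*Proof.* **Step 1.** We show that in a regular block, for every player,
$$c(y_i^-+f)-C(y_i^++\sigma)\;\le\;\frac{y_i'-y_i}{\omega}\;\le\;-c\,y_i^++C(y_i^-+f+\sigma).\tag{4}$$
Take $L$ so large that the errors $O(L^{2/3})$ are at most $\sigma\bar\alpha L$. The right inequality follows from (3), because $R$ does not increase.

For the left inequality, let the block be $[t_0,t_1]$, and let $M$ attain its minimum over the block at time τ. Every valuation updated in the block becomes at least $M_\tau-2L^{2/3}-1$. At any time $t$, the members of the lists defining $R$ are at most $M_t$. Therefore, for $t\le t'$ in the block,
$$R_t-R_{t'}\le m|S|(M_t-M_\tau)+O(L^{2/3}).$$
Write $z_k=y-\ell(s_k,a_k)+\beta$. Applying (3) before and after τ gives
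$$(\chi+m|S|)(M_\tau-M_{t_0})\le\alpha\sum_{k<\tau}z_k+O(L^{2/3}),$$
$$\chi(M_{t_1}-M_\tau)\le\alpha\sum_{k\ge\tau}z_k+O(L^{2/3}).$$
So, up to $O(L^{2/3})$, the change in $M$ is at most α times a weighted sum of the $z_k$, with weights between $1/((m+1)|S|)$ and 1. Losses at inefficient pairs are bounded away from zero. This proves (4).

**Step 2.** We prove (a). If $D\le2L$, then $D'\le4L$ by Claim 1. Suppose $D>2L$.

Any valuation used in the block was greedy when first used. By Claim 1, it is therefore at least $M^i_{t_0}-2L$, both at the start of the block and at the end. If an efficient pair were played at every state, these pairs would form an efficient policy with initial deficit at most $2L$. So at some state all play is inefficient, and $f\ge c_0$ by (T3).

For small $b$, (4) now shows that each $M^i$ falls by at least $c_2\bar\alpha L$. Unused valuations do not change. Hence $D'(x)\le\max(D(x),2L)-c_2\bar\alpha L$ for every $x$, which proves (a).

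**Step 3.** We prove (b). Take $C\ge c$ in (4) and $\kappa=1+C/c$. The definition of $U$ gives
$$\max_i|y_i|\le U\le\kappa(\nu^++\mu^-+3\sigma).\tag{5}$$
Each $y_i$ moves by at most $2L/H\le\sigma/2$ in the block. Apply (4) to the players who have the largest and the smallest shortfall at its end. This gives
$$(\nu'-\nu)/\omega\le-c\nu^++C(\mu^-+f)+O(\sigma),$$
$$(\mu'-\mu)/\omega\ge c(\mu^-+f)-C\mu^+-O(\sigma).$$

If $\mu<2\sigma$, then $(3\sigma-\mu)^+$ changes by $\mu-\mu'$, and so
$$(U'-U)/\omega\le-c(\nu^++\mu^-+f)+O(\sigma).\tag{6}$$
If $\mu\ge2\sigma$, then $f=\mu^-=0$. The term $(3\sigma-\mu)^+$ rises by at most $O(\sigma)\omega$ when $\mu\le4\sigma$, and stays zero otherwise. So (6) holds again. Now (5) and (6) give (b). □

### A.4 Locking onto an efficient policy

The valuations are *$L$-locked* on an efficient policy $x$ if $Z\le L^{2/3}$ and $\Gamma(x)\ge L^{3/4}$. Put
$$L_1=\big\lfloor\min(H,1/\varepsilon)^{1/2}\big\rfloor.$$
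The next two lemmas hold for every sufficiently large constant $L_0$, given σ and the step sizes. We fix one such $L_0$.

**Lemma 5.** *Fix an integer $J\ge1$, and let $L_1$ be large given $J$ and $L_0$. Suppose the valuations are $L_0$-locked on $x$. For any $N$, with probability at least $\frac12(1-L_1^{-J})^N$, the policy $x$ stays strictly greedy for $N$ periods or until $\mu<\sigma$, whichever comes first.*

*Proof.* **Step 1.** Let $L\le L_1$ be large given $J$. Consider a block of length $L$ that starts $L$-locked with $\mu\ge\sigma$. The probability that more than $J$ of its periods contain a tremble is at most $(n\varepsilon L)^{J+1}\le(n/L)^{J+1}$. So with probability at least $1-L^{-J}$ the block is typical and has at most $J$ such periods. Assume this. Then $Z\le2L^{2/3}$ throughout.

In a period with a tremble, a player's largest valuation outside $x$ rises by at most $\alpha_i(\Gamma^i+1)$, and $M^i$ falls by at most $Z+1$. Hence
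$$\Gamma^i_{\rm new}\ge(1-\alpha_i)\Gamma^i-O(L^{2/3}).$$
During $k$ consecutive periods without trembles in which $x$ is played, the valuations outside $x$ do not change. By (3) and $\beta\le\sigma/2$, the lead $\Gamma^i$ rises by at least $\alpha_i\sigma k/(2|S|)-O(L^{2/3})$.

By induction on time, throughout the block
$$\Gamma^i\ge(1-\alpha_i)^JL^{3/4}-O(JL^{2/3})>2L^{2/3},$$
and $x$ is strictly greedy. One stretch without trembles has length at least $(L-J)/(J+1)$. So at the end $\Gamma\ge\tilde cL\ge(2L)^{3/4}$, and $Z\le L^{2/3}$ by (T1). The valuations are then $L'$-locked for every $L'\in[L,2L]$.

**Step 2.** Apply Step 1 with $J=1$ to successive blocks of lengths $L_0,2L_0,4L_0,\dots$ below $L_1$. The total probability of failure is at most $2/L_0\le1/2$. Then apply it with the given $J$ to at most $N$ blocks of length $L_1$. Stop if μ falls below σ. □

Under wide noise there is $\kappa_0>0$ with the following property. At every profile and for every set $I$, with probability at least $\kappa_0$ we have $r_i\ge g_i$ for $i\in I$ and $r_i\le\underline u_i-3\kappa_0$ for $i\notin I$. In that case we take $b\le\kappa_0$ in Lemma 4, so that $\nu\le b$ implies
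$$\rho_i\ge\underline u_i-\kappa_0\quad\text{for all }i.\tag{7}$$

**Lemma 6.** *Let $x$ be efficient, let $\mu\ge2\sigma$, and let $H$ be large.*

*(a) With probability at least $\varepsilon^k$, the valuations become $L_0$-locked on $x$ within $k=\tilde C\log(D(x)+2)$ periods.*

*(b) Under wide noise and (7), this happens with probability at least $e^{-k}$ within $k=\tilde C(D(x)+1)$ periods, provided $k\le\frac12\min(\kappa_0,\sigma)H$.*

*(c) Under wide noise and (7), for each $\eta>0$ and all $H$ large given η, it happens with probability at least $\varepsilon^{\tilde C_\eta}e^{-\eta H}$ within $\eta H$ periods.*

*Proof.* (a) In each period, all players tremble and draw the actions of $x$ with probability $\prod_i(\varepsilon/|A_i|)$. Conditioning on this produces forced play. Since $D(x)\le H$, we have $k\le\sigma H$, so $\mu\ge\sigma$ throughout.

First require $\tilde C\log(D(x)+2)$ successive contractions as in Lemma 1. They bring $D(x)$ below $L_0^{2/3}$. Then require one more forced block, of length $L_0$, that is typical in the sense of the second part of Lemma 2.

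In this block put $w(s)=v(s,x_i(s))$. Define $\Psi^x_t=w_t$ if $|S|=1$, and $\Psi^x_t=\sum_sw_t(s)-\alpha w_t(s_t)$ otherwise. Its increment is $\alpha[r+\gamma V(s')-w(s')]$, multiplied by $1-\alpha$ if $|S|\ge2$ and $s'=s$. Since $V\ge w$, the increment is always at least $\alpha(r-\rho-\beta)$.

By (T2), $\Psi^x$ therefore rises by at least $\alpha\sigma L_0/2-O(L_0^{2/3})$. At both ends of the block $D(x)\le L_0^{2/3}$, so $\Psi^x=\chi M+O(L_0^{2/3})$ there. Hence each $M^i$ rises by at least $L_0^{3/4}$. The valuations outside $x$ have not moved, so the valuations are $L_0$-locked. Since $\varepsilon\le1/2$, the constant factors in the probability can be absorbed by enlarging $\tilde C$.

(b) Here $Z=0$, and $M^i$ moves by at most 1 per period. So for $\min(\kappa_0,\sigma)H$ periods we have $y_i\ge\sigma$ and $\rho_i\ge\underline u_i-2\kappa_0$.

Require that nobody trembles, that player $i$ receives at least $g_i$ when she uses $x_i$, and that she receives at most $\underline u_i-3\kappa_0$ otherwise. This has probability at least $2^{-n}\kappa_0$ in each period.

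Each use of an action other than $x_i$ lowers its valuation by at least $\alpha_i\kappa_0$. So she uses $x_i$ within $m(1+D(x)/(\alpha_i\kappa_0))$ periods. From then on its valuation rises by at least $\alpha_i\sigma$ per period, and she keeps using it. A bounded number of further periods gives a lead of $L_0^{3/4}$.

(c) For any $\eta'>0$, a bounded number of forced contractions reduces $D(x)$ from at most $H$ to at most $\eta'H$. Take $\eta'$ small and continue as in (b). □

### A.5 Epochs

Put $C_2=1+C_1/c_1$ and $C_3=(C_1+C_2+2)/c_1$. Choose $\sigma\in(0,1)$ with
$$(2C_2+1)\sigma<b,\qquad C_3\sigma\le\delta.$$
This choice depends only on the game, Λ and δ. Put $\alpha^*=1$ if the game is repeated or loop-free, and $\alpha^*=\sigma/2$ otherwise. Then (2) gives $\beta\le\sigma/2$.

Given the step sizes, choose the remaining constants in the following order.

1. Choose $\Theta\ge4$ with $c_2\Theta\ge4$ and $(1+4\kappa)e^{-c_1\Theta/2}\le\sigma$. Under (L), also require $e^{-\Theta/\Lambda}\le\kappa_0/2$.
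2. Choose $\zeta>0$ sufficiently small.
3. Choose the block length $L$ sufficiently large.

Afterwards $K$ is fixed and ε is taken small, which makes $H$ and $L_1$ large.

An *epoch* consists of $\lceil\Theta/\omega\rceil$ consecutive blocks. Its length $T$ lies between $\Theta H/\bar\alpha$ and $2\Theta H/\bar\alpha$. Define
$$\mathcal C=\{\,U\le(C_2+1)\sigma,\quad D\le\zeta H,\quad Z\le\zeta^2H\,\}.$$

An epoch is *ordinary* if at most $\zeta^3H/L$ of its blocks are atypical or contain a tremble. For each block this has conditional probability at most $\exp(-L^{1/4})+n\varepsilon L\le\zeta^3\bar\alpha/(4\Theta)$. Azuma's inequality gives
$$\Pr(\text{the epoch is not ordinary})\le e^{-\tilde c_3H}.\tag{8}$$

**Claim 3.** *Let $X_j\ge0$, $X^*\ge0$ and $\lambda>0$. Suppose $X_{j+1}\le X_j+2L$ always, and $X_{j+1}\le\max(X_j-\lambda L,X^*)$ for all but $B$ indices. Then $X_j>X^*$ for at most $1+B+(X_0+2LB)/(\lambda L)$ indices. After any index with $X_j\le X^*$, the sequence stays at most $X^*+2LB$.*

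*Proof.* The quantity $(X_j-X^*)^+$ rises by at most $2L$ at an exceptional index. At any other index it does not rise, and it falls by at least $\lambda L$ if $X_{j+1}>X^*$. □

**Lemma 7.** *An ordinary epoch ends with $Z\le\zeta^2H$. If it also starts with $Z\le\zeta^2H$, then the following hold.*

*(a) At most $3\zeta^2H/L$ of its blocks are not regular.*

*(b) Let $U_j$ be the value of $U$ after $j$ blocks. If at most $\sqrt\zeta H/L$ of the first $j$ blocks are bad, then*
$$U_j\le e^{-c_1\omega j}U_0+C_2\sigma.$$

*(c) If at most $\sqrt\zeta H/L$ blocks of the epoch are bad, then it ends in $\mathcal C$. If it also started in $\mathcal C$, its share of inefficient periods is at most δ.*

*Proof.* By (T1), Claim 3 applies to $Z$ at block boundaries, with $\lambda=1/2$, $X^*=L^{2/3}$ and $B\le\zeta^3H/L$. Since $Z_0\le H$ and there are at least $4H/L$ blocks, $Z\le L^{2/3}$ at some boundary. The final spread is thus at most $L^{2/3}+2\zeta^3H\le\zeta^2H$. When $Z_0\le\zeta^2H$, the count in Claim 3 gives (a).

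(b) Consider a maximal run of bad blocks among the first $j$, with $k$ periods and initial spread $Z^\circ$. In the run, $M^i$ rises by at most 1 per period, and its net fall is at most $Z^\circ+k$. Its total variation is therefore at most $Z^\circ+3k$.

A run either opens the epoch, with $Z^\circ\le\zeta^2H$, or follows a regular block, with $Z^\circ\le L$. So the total variation of $U$ over bad blocks is $O(\sqrt\zeta)$. Also $0\le U\le1+4\kappa$. Together with Lemma 4(b), this gives for $l<j$
$$U_{l+1}\le(1-c_1\omega)U_l-c_1\omega f_l+C_1\omega\sigma+e_l,\tag{9}$$
where $e_l\ge0$ and $\sum_le_l=O(\sqrt\zeta)\le\sigma$. Iterating (9) proves (b).

(c) By (b) and the choice of Θ, we have $\nu\le U\le(C_2+1)\sigma<b$ at all block boundaries in the second half of the epoch. By Lemma 4(a), Claim 3 applies there to $D$, with $\lambda=c_2\bar\alpha$, $X^*=4L$ and $B\le3\zeta^2H/L$.

Since $D\le H$ and $c_2\Theta\ge4$, we have $D\le4L$ at some boundary. The final deficit is at most $4L+6\zeta^2H\le\zeta H$. So the epoch ends in $\mathcal C$.

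If it started in $\mathcal C$, summing (9) shows that the average of the $f_l$ is at most $C_3\sigma\le\delta$. □

### A.6 Proofs of the results

**Proof of Proposition 1.**

**Step 1: Attempts.** Suppose that
$$\mu\ge2\sigma,\qquad\nu\le b,\qquad D\le4L.\tag{10}$$
Let $x$ be an efficient policy attaining $D$. By Lemma 6 there is a constant integer $k\ge1$ such that the valuations become $L_0$-locked on $x$ within $k$ periods with probability at least $q$, where
$$q=\varepsilon^k\ \text{ under (P)},\qquad q=e^{-k}\ \text{ under (L)}.$$
Under (P), take $K=2k$. Under (L), the present proof works for any $K>0$. In both cases $qH\to\infty$ as $\varepsilon\to0$. Put
$$J=2k+2,\qquad W=\Big\lceil\frac{\zeta H}{L(k+1)}\Big\rceil,\qquad N=\Big\lceil\frac{8T}{Wq}\Big\rceil.$$
Then $k\le N\le\tilde C/q$. For small ε, we also have $N\le\sigma H$ and $N\le L_1^J/2$.

An *attempt* begins at each block boundary $t$ at which (10) holds and no attempt is in progress. It ends at the first time from $t+k$ onward at which its policy $x$ is not strictly greedy, or at $t+N$ if that is earlier. It *succeeds* if it lasts $N$ periods.

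Since $N\le\sigma H$, we have $\mu\ge\sigma$ during an attempt. By Lemmas 5 and 6, each attempt succeeds with conditional probability at least $q/4$.

If more than $W$ attempts begin in an epoch, then at most $T/N\le Wq/8$ of the first $W$ succeed. By the Chernoff bound, this has probability at most $e^{-Wq/32}$. Choose $\tilde c_4>0$ so that, for small ε,
$$p:=e^{-\tilde c_4qH}\quad\text{satisfies}\quad e^{-\tilde c_3H}+e^{-Wq/32}\le p^2.\tag{11}$$
Then $p\to0$ as required.

**Step 2: Counting bad blocks.** Start an epoch in $\mathcal C$. With probability at least $1-p^2$, it is ordinary and has at most $W$ attempts. Assume this.

Let $j$ be the first block boundary at which $\nu>b$, or the end of the epoch if there is none. A bad block before $j$ is of one of three kinds.

- It is not regular. By Lemma 7(a), there are at most $3\zeta^2H/L$ such blocks.
- It starts with $D>4L$. By Lemma 4(a), Claim 3 and $D_0\le\zeta H$, there are at most $O(\zeta/\bar\alpha)H/L$ such blocks.
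- It is regular, starts with (10), and contains an inefficient period. An attempt is then in progress at its start. Either the block meets the first $k$ periods of that attempt, or the attempt ends in it. There are at most $(k+1)W\le2\zeta H/L$ such blocks.

The total is at most $\sqrt\zeta H/L$. By Lemma 7(b) and (5), at boundary $j$ we have $\nu\le U\le(2C_2+1)\sigma<b$. So $j$ is the end of the epoch, and Lemma 7(c) completes the proof. □

**Proof of Proposition 2.** Consider two consecutive epochs. By (8) and (11), both are ordinary outside an event of probability $2p^2$. In that case the second starts with $Z\le\zeta^2H$.

**Step 1: Condition (7).** Under (L), we show that if both epochs are ordinary, then (7) holds at all block boundaries of the second.

Put $z=\underline u_i-\rho_i$. In a repeated game $y_i-\ell_i(a)=u_i(a)-\rho_i\ge z$. So in a regular block, (3) gives
$$z'\le(1-\alpha_iL/H)\,z+O(L^{2/3})/H.$$
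In any other block, the same inequality holds with last term $2L/H$. Since $Z=0$, there are at most $2\zeta^3H/L$ other blocks. Hence in the second epoch
$$z\le e^{-\Theta/\Lambda}+O(L^{-1/3})/\alpha_i+4\zeta^3\le\kappa_0.$$

**Step 2: Episodes.** In the second epoch, an *episode* begins at each block boundary at which $\mu\ge2\sigma$ and no episode is in progress. It ends when $\mu<\sigma$ or when the epoch ends. By Claim 1, there are at most $n_1=\lceil2\Theta/(\bar\alpha\sigma)\rceil+1$ episodes.

Let $0<\eta\le\zeta/n_1$. An episode *succeeds* if an efficient policy is strictly greedy in all its periods after the first $\eta H$. Under (L), we also count as successful any episode that begins when (7) fails. By Step 1, there is no such episode if both epochs are ordinary.

Suppose both epochs are ordinary and all episodes succeed. A regular bad block of the second epoch starts with $\mu\ge2\sigma$, so it lies within an episode. It contains an inefficient period and no tremble, so it meets the first $\eta H$ periods of that episode. The number of bad blocks is therefore at most
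$$3\zeta^2H/L+n_1(\eta H/L+1)\le\sqrt\zeta H/L.$$
By Lemma 7(c), the second epoch ends in $\mathcal C$.

**Step 3: Probability of success.** By Lemmas 5 and 6, each episode succeeds with conditional probability at least $q'$, where
$$\log\frac1{q'}= 1+2TL_1^{-J}+\begin{cases}\tilde C\log(H+2)\log(1/\varepsilon)&\text{under (P)},\\[2pt] \tilde C_\eta\log(1/\varepsilon)+\eta H&\text{under (L)}.\end{cases}$$

Under (P), $L_1=\lfloor\varepsilon^{-1/2}\rfloor$, so $TL_1^{-J}\le\tilde C\varepsilon qH$. Also $qH\ge\sqrt H$ and $\log(1/\varepsilon)\le\log H$. Hence $\log(1/q')=o(qH)$ as $\varepsilon\to0$, uniformly in $H$.

Under (L), $q$ is constant and $TL_1^{-J}=o(H)$. The constant $\tilde c_4$ does not depend on η or $K$. Choose η, and then $K$, so that $n_1(\eta+\tilde C_\eta/K)\le\tilde c_4q/4$.

In both cases $(q')^{n_1}\ge\sqrt p$ for small ε. The event of Step 2 therefore has probability at least $\sqrt p-2p^2\ge p$. □

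**Proof of Theorem 1 and Theorem 2(1).** Apply the propositions with $\delta/2$ in place of δ. For Theorem 2(1), take Λ to be the ratio of the largest to the smallest step size.

Divide time into epochs. Let $X_e=1$ if epoch $e$ starts in $\mathcal C$, and $X_e=0$ otherwise. With $\mathcal F_e$ the history at its start, the propositions give
$$E[X_{e+2}\mid\mathcal F_e]\ge X_e-2p^2+p(1-X_e).$$
Sum over $e$, and apply the strong law for bounded martingale differences to even and odd $e$ separately. Almost surely, the upper frequency of epochs that start outside $\mathcal C$ is at most $2p$.

By the same law, epochs that start in $\mathcal C$ and have more than $\delta T/2$ inefficient periods have upper frequency at most $p^2$. Thus $\varphi\le\delta/2+2p+p^2\le\delta$ for small ε. □

**Proof of Theorem 2(2).** Let payoffs be independent across players and have the given means. Let $r_i\in\{1/4,1\}$ when $a_i=a_i^\circ$, and $r_i\in\{0,1\}$ otherwise. Since all means lie in $(1/4,1)$, the noise is wide. Any action other than $a_i^\circ$ pays zero with probability at least some $p_2>0$.

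Fix a player. Each use of $a_i^\circ$ takes its valuation from $v$ to at least $(1-\alpha/H)v+\alpha/4$. Because of trembles, this action is used infinitely often. So after an almost surely finite time its valuation stays above $H/8$. From then on, no action with valuation below $H/8$ is greedy.

A greedy use of another action that pays zero multiplies its valuation by $1-\alpha/H$. After $\lceil3H/\alpha\rceil$ such uses in a row, that valuation is at most $He^{-3}<H/8$.

Consider the interval between two successive trembles of the player. Divide her uses of actions other than $a_i^\circ$ in it into batches of $j=m\lceil3H/\alpha\rceil$. A batch in which every payoff is zero cannot be completed. So each batch is the last one with conditional probability at least $p_2^{\,j}$. The number of batches is therefore dominated by a geometric variable of mean $p_2^{-j}$.

Her trembles have frequency ε. By the strong law, her upper frequency of actions other than $a_i^\circ$ is almost surely at most
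$$\varepsilon\,(1+j\,p_2^{-j})\le\varepsilon\,e^{\tilde CH}.$$
Sum over the players and take $K'=1/(4\tilde C)$. The total is at most $n\varepsilon^{3/4}\le\sqrt\varepsilon$ for small ε. □
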